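# A Short Proof of the Oracle Property for Federated Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated online learning fits sparse generalized linear models to several data streams and merges the sources that share a coefficient vector. The main theorem of Li, Chen, Ma and Fang (2025) gives the convergence rate of the oracle estimator, which knows the supports and the subgroups. It also identifies that estimator, with probability tending to one, as a strict local minimizer of the penalized online objective. We give a short, self-contained proof based on convexity. We work conditionally on the covariates, under their design, signal, curvature, tail and penalty conditions. The number of batches is fixed, while the dimension, the sparsity $s$ and the number of sources may diverge. The number $G$ of subgroups may be fixed or grow with $\log G=O(s)$, and an example shows that some such restriction is necessary. Their third-derivative condition and their bound on the off-diagonal Hessian block are not needed.

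## 1. Introduction

Federated learning estimates models from data that remain at their sources. Online learning updates an estimate from the newest batch and a summary of the earlier ones. Li et al. (2025) combine the two in a federated online learning (FOL) estimator. Past likelihoods are replaced by a quadratic function, one concave penalty selects variables, and a second fuses the sources into subgroups. Their main result, Theorem 2, is the oracle property at a batch $b\ge2$. Their Theorem 1 treats $b=1$.

An analysis of this estimator faces three difficulties. First, each objective depends on all the previous estimates. Second, two nonconvex penalties act on the same coefficients. Third, the inactive coordinates of the gradient involve Hessians evaluated at random points.

We resolve each difficulty with one elementary inequality.

1. Strong convexity bounds the new oracle error by the new score and the previous error. The first batch needs no separate argument.
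2. The tangent-plane inequality at the oracle estimator handles both penalties at once. The gradient therefore has to be bounded at one point only, rather than over a neighborhood.
3. Cauchy–Schwarz reduces the inactive rows of a Hessian to its diagonal, which the tail and curvature conditions already control. Hessians at different points are never compared, so no Taylor remainder appears.

Theorem 1 below contains both theorems of Li et al. (2025), with two assumptions removed. They let the batch sizes, dimension, sparsity and number of sources diverge, and do not list $b$ or $G$ among the diverging quantities. Accordingly we fix $b$, and we allow any $G$ with $\log G=O(s)$. Apart from basic calculus and probability, the proof uses only the covering number of a sphere. It occupies Sections S1 and S2 of the supplementary material below. Section S3 contains the example on $G$ and an extension to diverging $b$ under additional conditions.

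## 2. Literature Review

### 2.1 Concave penalties and multisource data analysis

Fan and Lv (2011) establish oracle properties for generalized linear models by expanding the score about the true parameter. They assume bounds on a third-derivative matrix and on an off-diagonal Hessian block. The two assumptions that we remove have this form.

For concave fusion, Ma and Huang (2017) compare a candidate with its subgroup average and then with the oracle estimator. With sparsity as well as fusion, Ke et al. (2015) use three successive comparisons. Chen et al. (2024) study clustered estimation for static multisource data. Our Lemma 1 shares the idea that the kink of a penalty dominates a small gradient, but needs a single comparison. A one-step comparison for penalized least squares without fusion appears, for example, in Shin and Park (2026).

Localizing a minimizer by convexity is classical (Hjort and Pollard 1993). It is also known that tail conditions control the derivatives of a cumulant function; see Liu et al. (2024). Lemma 2 combines an elementary instance of this principle with the curvature condition.

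### 2.2 Online Learning

The quadratic summary comes from the renewable estimation of Luo and Song (2020). Ma et al. (2021) obtain an oracle property for a penalized single-source version under a third-derivative condition. Luo et al. (2023) analyze the online lasso by passing an error bound from one batch to the next. Our induction does the same, and its constant likewise depends on $b$. Gao et al. (2026) remove this dependence for the lasso by changing the surrogate loss and summing second-order remainders. Our extension to diverging $b$ uses such a summation, together with the telescoping argument of Luo and Song (2020).

Li et al. (2025) describe their proof as an induction from the first batch. Their supplement was not available to us, so our comparison is with their stated conditions and with the arguments reviewed above.

## 3. Methodology

### 3.1 Data and Model

Write $[m]=\{1,\dots,m\}$. At batch $u\in[b]$, source $k\in[K]$ receives a design matrix $X_u^{(k)}\in\mathbb R^{n_{u,k}\times p}$ and a response vector $Y_u^{(k)}$. The conditions of Li et al. (2025) constrain the realized designs, so all probabilities are conditional on them. The responses are independent. A response with covariate $x$ at source $k$ has density
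$$c(y;\phi^{(k)})\exp\{y\theta-d(\theta)\},\qquad \theta=x^\top\beta^{*(k)}.$$
The sources are partitioned into subgroups $\mathcal G^{(1)},\dots,\mathcal G^{(G)}$, with $\beta^{*(k)}=\xi^{*(g)}$ for $k\in\mathcal G^{(g)}$.

With sums running over the observations of batch $u$ at source $k$, the negative log-likelihood and its Hessian are
$$\ell_u^{(k)}(\beta)=\sum_i\{d(x_i^\top\beta)-y_ix_i^\top\beta\},\qquad H_u^{(k)}(\beta)=\sum_i d''(x_i^\top\beta)\,x_ix_i^\top\succeq0 .$$

### 3.2 Online Objective

Given the earlier estimates $\widehat B_v=(\widehat\beta_v^{(1)},\dots,\widehat\beta_v^{(K)})$, $v<u$, define the convex loss
$$F_u^{(k)}(\beta)=\ell_u^{(k)}(\beta)+\tfrac12\big(\beta-\widehat\beta_{u-1}^{(k)}\big)^\top J_{u-1}^{(k)}\big(\beta-\widehat\beta_{u-1}^{(k)}\big),\qquad J_{u-1}^{(k)}=\sum_{v<u}H_v^{(k)}\big(\widehat\beta_v^{(k)}\big),$$
where $J_0^{(k)}=0$. This is $-\widehat{\mathcal L}_u^{(k)}$ in the notation of Li et al. (2025). Let $N_u$ be the total sample size through batch $u$. For $B=(\beta^{(1)},\dots,\beta^{(K)})$, the FOL objective is $Q_u=F_u+P_u$, where
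$$F_u(B)=\frac1{N_u}\sum_kF_u^{(k)}(\beta^{(k)}),$$
$$P_u(B)=\sum_{k,j}\rho_a\big(|\beta_j^{(k)}|,\lambda_{1,u}\big)+\sum_{k<l}\rho_a\big(\|\beta^{(k)}-\beta^{(l)}\|_2,\lambda_{2,u}\big).$$

## 4. Theoretical properties

### 4.1 Notations and Definitions

Let $A_g$ be the support of $\xi^{*(g)}$, and let $s=\max_g|A_g|\ge1$. Vectors in $\mathbb R^{A_g}$ are identified with their extensions by zero. Let $N_u^{(g)}$ be the sample size of subgroup $g$ through batch $u$, and put $\bar N_u=\min_gN_u^{(g)}$. Define
$$d_1=\min_{g,\ j\in A_g}|\xi_j^{*(g)}|,\qquad d_2=\min_{g\ne h}\|\xi^{*(g)}-\xi^{*(h)}\|_2 .$$

Let $\mathcal M$ be the subspace of matrices whose columns in each $\mathcal G^{(g)}$ are equal and supported on $A_g$. The oracle estimator $\widehat B_u^{or}$ minimizes $F_u$ over $\mathcal M$. Its common column in subgroup $g$ is $\widehat\xi_u^{or(g)}$.

Since $Q_u$ can have several local minimizers, we specify which one is carried forward. We take $\widehat B_u=\widehat B_u^{or}$ whenever the latter is a strict local minimizer of $Q_u$. Otherwise the choice is arbitrary.

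### 4.2 Asymptotic properties

As in Li et al. (2025), the batch sizes diverge, $n_{u,k}\asymp n_{u,*}$ uniformly in $k$, and $p$, $s$ and $K$ may diverge. The following conditions hold for all $u\in[b]$, $g\in[G]$ and $k\in\mathcal G^{(g)}$, with fixed positive constants $C_x,c_1,C_1,\kappa,a$.

**Condition 1.** The entries of $X_u^{(k)}$ are at most $C_x$ in absolute value, and $X_{u,A_g}^{(k)\top}X_{u,A_g}^{(k)}\preceq C_xn_{u,k}I$.

**Condition 2.** We have $d_1>2a\lambda_{1,u}$ and $d_2>2a\lambda_{2,u}$, with
$$\lambda_{1,u}\gg\sqrt{\{s+\log(pK)\}/\bar N_u},\qquad \lambda_{2,u}\gg\sqrt{s/\bar N_u}.$$

**Condition 3.** For every $\delta\in\mathbb R^{A_g}$ with $\|\delta\|_\infty\le d_1/2$,
$$c_1n_{u,k}I\preceq\big[H_u^{(k)}(\xi^{*(g)}+\delta)\big]_{A_gA_g}\preceq C_1n_{u,k}I .$$

**Condition 4.** Let $\varepsilon$ stack the vectors $Y_u^{(k)}-\mathbb EY_u^{(k)}$ over $k\in\mathcal G^{(g)}$. For all vectors $\eta$ and all $t>0$,
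$$\Pr\big[|\eta^\top\varepsilon|>t\|\eta\|_2\big]\le2e^{-\kappa t^2}.$$

**Condition 5.** The function $\rho_a(\cdot,\lambda)$ vanishes at $0$, has right derivative $\lambda$ there, and is constant on $[a\lambda,\infty)$.

Conditions 1–4 are contained in the conditions with the same numbers in Li et al. (2025), and Condition 5 is part of their Condition 6. We have omitted their Condition 5 and the third inequality of their Condition 3. By Condition 4 the responses have all exponential moments, so $d$ is finite, smooth and convex on $\mathbb R$.

**Theorem 1.** *Fix $b\ge1$. Let $G$ be fixed or, more generally, let $\log G=O(s)$. Under Conditions 1–5 the following hold.*

1. *The oracle estimator exists and is unique with probability tending to one, and*
$$\max_{g\in[G]}\big\|\widehat\xi_b^{or(g)}-\xi^{*(g)}\big\|_2=\max_{k\in[K]}\big\|\widehat\beta_b^{or(k)}-\beta^{*(k)}\big\|_2=O_p\Big(\sqrt{s/\bar N_b}\Big).$$
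2. *With probability tending to one, $\widehat B_u^{or}$ is a strict local minimizer of $Q_u$ for every $u\le b$. In particular, $\Pr[\widehat B_b=\widehat B_b^{or}]\to1$.*

The cases $b=1$ and $b\ge2$ give Theorems 1 and 2 of Li et al. (2025), respectively. The proof also shows that the active oracle coefficients are nonzero and that different subgroups receive different estimates. Hence $\widehat B_b$ recovers the supports and the partition with probability tending to one.

A restriction on $G$ is unavoidable. In the Gaussian example of Section S3.1, where $s=1$, the rate in part 1 fails however slowly $G$ diverges.

The next result is a complement and is not used in proving Theorem 1.

**Proposition 1.** *Let $b$ and $G$ be allowed to diverge, and put $\tilde s=s+\log(bG)$. Suppose that the balance of batch sizes and Conditions 1–5 hold uniformly in $u\le b$, with $\tilde s$ in place of $s$ in Condition 2. If $s\tilde s=o(\bar N_1)$, then part 2 of Theorem 1 holds, and*
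$$\max_{u\le b}\max_{g\in[G]}\sqrt{\bar N_u/\tilde s}\ \big\|\widehat\xi_u^{or(g)}-\xi^{*(g)}\big\|_2=O_p(1).$$

## 5. Discussion and Conclusions

At a fixed batch, the oracle property of FOL follows from a score bound and convexity. The proof never requires the quadratic summary to approximate the past likelihood accurately. It is enough that the summary is centered near the truth and has curvature of the right order.

Like the original theorem, our result identifies one local minimizer and does not show that a particular algorithm reaches it. We also make no claim for diverging $b$ without the additional hypotheses of Proposition 1. Whether its growth condition can be weakened remains to be studied.

## Supplementary Material

### S1. Two lemmas

The first lemma is deterministic. We suppress the batch index.

**Lemma 1.** *Assume Condition 5. Let $F$ be convex and differentiable, with unique minimizer $\widehat B$ over $\mathcal M$. Let $\gamma^{(k)}$ be the $k$th column of $\nabla F(\widehat B)$. Suppose that for all $g$ and $k\in\mathcal G^{(g)}$:*

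*(a) $|\widehat\beta_j^{(k)}|>a\lambda_1$ for $j\in A_g$, and $\|\widehat\beta^{(k)}-\widehat\beta^{(l)}\|_2>a\lambda_2$ for $l\notin\mathcal G^{(g)}$;*

*(b) $\|\gamma^{(k)}\|_\infty\le\lambda_1/4$ and $\|\gamma^{(k)}_{A_g}\|_2\le\lambda_2/4$.*

*Then $\widehat B$ is a strict local minimizer of $F+P$.*

*Proof.* Choose a source $k_g$ in each subgroup. For $V=(v^{(1)},\dots,v^{(K)})$, put
$$\Delta(V)=\sum_g\sum_{k\in\mathcal G^{(g)}}\Big\{\lambda_1\|v^{(k)}_{A_g^c}\|_1+\lambda_2\|v^{(k)}-v^{(k_g)}\|_2\Big\}.$$
This vanishes exactly when $V\in\mathcal M$.

The penalty terms listed in (a) are constant near $\widehat B$. Every other penalty term has argument zero at $\widehat B$, and $\rho_a(t,\lambda)\ge\lambda t/2$ for small $t\ge0$. Thus, for small $V$,
$$P(\widehat B+V)-P(\widehat B)\ge\Delta(V)/2 .$$
Optimality over $\mathcal M$ gives $\sum_{k\in\mathcal G^{(g)}}\gamma^{(k)}_{A_g}=0$. By convexity and (b),
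$$
\begin{aligned}
F(\widehat B+V)-F(\widehat B)&\ge\sum_k\gamma^{(k)\top}v^{(k)}\\
&=\sum_g\sum_{k\in\mathcal G^{(g)}}\Big\{\gamma_{A_g^c}^{(k)\top}v^{(k)}_{A_g^c}+\gamma_{A_g}^{(k)\top}\big(v^{(k)}-v^{(k_g)}\big)_{A_g}\Big\}\ \ge\ -\Delta(V)/4 .
\end{aligned}
$$
So $F+P$ increases strictly for small $V\notin\mathcal M$. For small nonzero $V\in\mathcal M$, $F$ increases strictly by uniqueness, and $P$ does not decrease. ∎

The second lemma replaces the two omitted assumptions.

**Lemma 2.** *Assume Conditions 1, 3 and 4. Let $k\in\mathcal G^{(g)}$ and $\delta,v\in\mathbb R^{A_g}$, with $\|\delta\|_2\le d_1/2$. Then $H=H_u^{(k)}(\xi^{*(g)}+\delta)$ satisfies*
$$\|(Hv)_{A_g}\|_2+\|Hv\|_\infty\le C(1+\|\delta\|_2)\,n_{u,k}\|v\|_2,$$
*where $C$ depends only on $C_x$, $C_1$ and $\kappa$.*

*Proof.* Condition 3 bounds the first term. For the second, let $\varepsilon$ be a single centered response with true natural parameter $\theta$. Then
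$$\log\mathbb Ee^{t\varepsilon}=d(\theta+t)-d(\theta)-td'(\theta),$$
and $\mathbb Ee^{t\varepsilon}\ge1$ by Jensen's inequality. Differentiating twice and using Condition 4 gives
$$d''(\theta+t)\le\frac{\mathbb E[\varepsilon^2e^{t\varepsilon}]}{\mathbb Ee^{t\varepsilon}}\le\mathbb E[\varepsilon^2e^{|\varepsilon|}]\le C_\kappa\qquad\text{for }|t|\le1. \tag{1}$$

Put $t_i=x_i^\top\delta$ and $w_i=d''(x_i^\top\xi^{*(g)}+t_i)\ge0$. Then $w_i\le C_\kappa+w_it_i^2$. This follows from (1) if $|t_i|\le1$ and is trivial otherwise. Summing over $i$, we obtain for every $j\in[p]$
$$H_{jj}\le C_x^2\sum_iw_i\le C_x^2\big(C_\kappa n_{u,k}+\delta^\top H\delta\big)\le C_x^2\big(C_\kappa+C_1\|\delta\|_2^2\big)n_{u,k}.$$
Since $H\succeq0$, Cauchy–Schwarz gives $(Hv)_j^2\le H_{jj}\,v^\top Hv\le H_{jj}\,C_1n_{u,k}\|v\|_2^2$. ∎

### S2. Proof of Theorem 1

**Step I. The scores.** Define
$$Z_u^{(k)}=X_u^{(k)\top}\big(Y_u^{(k)}-\mathbb EY_u^{(k)}\big)=-\nabla\ell_u^{(k)}(\beta^{*(k)}),\qquad S_u^{(g)}=\sum_{k\in\mathcal G^{(g)}}Z^{(k)}_{u,A_g}.$$
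Let $E_L$ be the event that, for all $u\le b$, $g\in[G]$ and $k\in\mathcal G^{(g)}$,
$$\|S_u^{(g)}\|_2\le L\sqrt{sN_u^{(g)}},\qquad \|Z_{u,A_g}^{(k)}\|_2\le L\sqrt{sN_u},\qquad \|Z_u^{(k)}\|_\infty\le L\sqrt{\{s+\log(pK)\}N_u}. \tag{2}$$

The unit sphere of $\mathbb R^{A_g}$ has a $1/2$-net with at most $5^s$ points (Vershynin 2018, Corollary 4.2.13), and $\|z\|_2\le2\max_ww^\top z$ over such a net. Conditions 1 and 4 therefore give, for nonempty $T\subseteq\mathcal G^{(g)}$,
$$\Pr\Big[\Big\|\sum_{k\in T}Z_{u,A_g}^{(k)}\Big\|_2>t\Big]\le2\cdot5^s\exp\Big(-\frac{\kappa t^2}{4C_x\sum_{k\in T}n_{u,k}}\Big).$$
They also give $\Pr[|Z_{u,j}^{(k)}|>t]\le2\exp\{-\kappa t^2/(C_x^2n_{u,k})\}$.

Take $T$ to be a whole subgroup or a single source, and note that $n_{u,k}=O(N_u/K)$ by balance. For some constant $c>0$ and all large $L$, a union bound yields
$$\Pr[E_L^c]\le2b\Big\{G5^se^{-cL^2s}+K5^se^{-cL^2sK}+pKe^{-cL^2\{s+\log(pK)\}}\Big\}\le6bG\,5^se^{-cL^2s}. \tag{3}$$
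Because $b$ is fixed and $\log G=O(s)$, this tends to zero as $L\to\infty$, uniformly in the sample sizes.

It now suffices to fix $L$ and prove both conclusions on $E_L$ for all sufficiently large samples. Constants $C$ below may depend on $L$ and $b$. We run the recursion with $\widehat B_u=\widehat B_u^{or}$ at every batch. Step III shows that this agrees with the choice in Section 4.1.

**Step II. The oracle error.** Fix $g$, and abbreviate
$$A=A_g,\quad \nu_u=N_u^{(g)},\quad S_u=S_u^{(g)},\quad \delta_u=\widehat\xi_u^{or(g)}-\xi^{*(g)},\quad M_u=\sum_{k\in\mathcal G^{(g)}}\big[J_u^{(k)}\big]_{AA},$$
with $\nu_0=0$ and $\delta_0=0$. Set $L_0=0$ and $L_u=(L+C_1L_{u-1})/c_1$. We show by induction on $u\ge1$ that $\delta_u$ exists, is unique, and satisfies
$$\|\delta_u\|_2\le L_u\sqrt{s/\nu_u}. \tag{4}$$
By Condition 2, the right side is below $d_1/2$ for large samples.

Suppose (4) holds at all earlier batches. Condition 3 then gives $c_1\nu_{u-1}I\preceq M_{u-1}\preceq C_1\nu_{u-1}I$. The oracle problem for this subgroup is to minimize the convex function
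$$f(\delta)=\sum_{k\in\mathcal G^{(g)}}F_u^{(k)}(\xi^{*(g)}+\delta),\qquad\delta\in\mathbb R^A.$$
Its Hessian is at least $c_1\nu_uI$ on the ball $\|\delta\|_2\le d_1/2$, and $\nabla f(0)=-S_u-M_{u-1}\delta_{u-1}$. Put
$$r=\frac{\|S_u\|_2+\|M_{u-1}\delta_{u-1}\|_2}{c_1\nu_u}. \tag{5}$$
By (2) and the induction hypothesis, $r\le L_u\sqrt{s/\nu_u}<d_1/2$.

Along any ray from the origin, the derivative of $f$ at distance $t\le d_1/2$ is at least $c_1\nu_u(t-r)$. By convexity it is positive at every distance $t>r$. Thus $f$ attains its global minimum, and does so only in the ball of radius $r$, where it is strictly convex. This proves (4), which is the bound in part 1.

**Step III. Local minimality.** We apply Lemma 1 to $F_u$. By (4) and Condition 2, $\|\delta_u\|_2=o(\min\{\lambda_{1,u},\lambda_{2,u}\})$ uniformly in $g$. Since $d_1>2a\lambda_{1,u}$ and $d_2>2a\lambda_{2,u}$, hypothesis (a) holds for large samples.

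For (b), the gradient column of a source $k\in\mathcal G^{(g)}$ is given exactly by
$$N_u\gamma^{(k)}=-Z_u^{(k)}+\int_0^1H_u^{(k)}(\xi^{*(g)}+t\delta_u)\,\delta_u\,dt+\sum_{v<u}H_v^{(k)}(\xi^{*(g)}+\delta_v)\,(\delta_u-\delta_{u-1}). \tag{6}$$
The positive definiteness in Condition 3 forces $|A_g|\le n_{1,k}$ for $k\in\mathcal G^{(g)}$. By balance, $s=O(\bar N_1)$, so (4) gives $\|\delta_v\|_2\le C$ for all $v\le b$.

Lemma 2 therefore bounds the last two terms of (6), both in the maximum norm and in the Euclidean norm on $A$, by
$$C\big(\nu_u\|\delta_u\|_2+\nu_{u-1}\|\delta_{u-1}\|_2\big)\le C\sqrt{sN_u}.$$
Combining this with (2) and $N_u\ge\bar N_u$, we get, uniformly in $k$,
$$\|\gamma^{(k)}\|_\infty\le C\sqrt{\frac{s+\log(pK)}{N_u}}=o(\lambda_{1,u}),\qquad \|\gamma_A^{(k)}\|_2\le C\sqrt{\frac{s}{N_u}}=o(\lambda_{2,u}).$$
So (b) holds for large samples, and $\widehat B_u^{or}$ is a strict local minimizer of $Q_u$ for every $u\le b$. Letting $L\to\infty$ in (3) completes the proof. ∎

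### S3. Complements

#### S3.1 The number of subgroups cannot be unrestricted

Take Gaussian responses with unit variance, $p=s=1$, all covariates equal to $1$, and $n_{u,k}=n$. Let $K=G\to\infty$ with $G\le n$, and let $\beta^{*(k)}=k$. Use the minimax concave penalty (Zhang 2010) with both tuning parameters equal to $n^{-1/4}$. Conditions 1–5 hold. So do the two omitted assumptions, since $d'''=0$ and there are no inactive coordinates.

Given the earlier batches, the $G$ oracle estimates at batch $b$ are independent normal variables with variance $1/(b^2n)$. Among intervals of a given length, the one centered at the mean has the largest normal probability. Hence, for every fixed $t$,
$$\Pr\Big[\max_g\big|\widehat\xi_b^{or(g)}-\xi^{*(g)}\big|\le t/\sqrt{bn}\Big]\le\Pr\big[|N(0,1)|\le t\sqrt b\,\big]^G\to0 .$$
Since $\bar N_b=bn$, the rate in part 1 of Theorem 1 fails.

#### S3.2 Proof of Proposition 1

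Define $E_L$ with $\tilde s$ in place of $s$, and also require
$$\|S_1+\dots+S_u\|_2\le L\sqrt{\tilde s\nu_u}$$
for every batch and subgroup. If independent centered variables have two-sided tails bounded by $2e^{-t^2/\sigma_v^2}$, their sum has tails bounded by $2\exp(-ct^2/\sum_v\sigma_v^2)$ for an absolute constant $c$ (Vershynin 2018, Propositions 2.5.2 and 2.6.1). The net argument of Step I thus gives $\Pr[E_L^c]\le8bG\,5^se^{-cL^2\tilde s}$. This again tends to zero uniformly as $L\to\infty$.

Work on $E_L$. We replace (4) by the two claims
$$\|\delta_u\|_2\le(3L/c_1)\sqrt{\tilde s/\nu_u},\qquad\|M_u\delta_u\|_2\le2L\sqrt{\tilde s\nu_u}. \tag{7}$$
Suppose both hold at earlier batches. The argument of Step II, with the radius (5), gives existence, uniqueness and the first claim at batch $u$.

For the second, let $\mathcal H_v(\delta)=\sum_{k\in\mathcal G^{(g)}}[H_v^{(k)}(\xi^{*(g)}+\delta)]_{AA}$. The first-order condition at batch $v\le u$ reads
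$$M_v\delta_v-M_{v-1}\delta_{v-1}=S_v+R_v,\qquad R_v=\int_0^1\{\mathcal H_v(\delta_v)-\mathcal H_v(t\delta_v)\}\,\delta_v\,dt. \tag{8}$$
In the setting of (1), $d'''(\theta+t)$ is the third central moment under the parameter $\theta+t$. Hence $|d'''(\theta+t)|\le8\,\mathbb E[|\varepsilon|^3e^{|\varepsilon|}]\le C$ for $|t|\le1$. Moreover, $|x_i^\top\delta_v|\le C_x\sqrt s\,\|\delta_v\|_2=o(1)$ because $s\tilde s=o(\bar N_1)$. Condition 1 now gives
$$\|R_v\|_2\le C\sqrt s\,(\nu_v-\nu_{v-1})\|\delta_v\|_2^2 .$$
Since $\sum_{v\le u}(\nu_v-\nu_{v-1})/\sqrt{\nu_v}\le2\sqrt{\nu_u}$,
$$\sum_{v\le u}\|R_v\|_2\le C\sqrt s\,\tilde s\sum_{v\le u}\frac{\nu_v-\nu_{v-1}}{\nu_v}\le2C\sqrt{\frac{s\tilde s}{\nu_1}}\sqrt{\tilde s\nu_u}\le L\sqrt{\tilde s\nu_u}$$
for large samples, uniformly in $u$ and $g$. Summing (8) over $v\le u$ proves the second claim.

The constants in (7) do not depend on $u$ or $b$. Step III therefore applies uniformly in $u\le b$, with $\tilde s$ in place of $s$. ∎

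## References

Chen Y, Zhang Q, Ma S, Fang K (2024) Heterogeneity-aware clustered distributed learning for multi-source data analysis. *J. Machine Learn. Res.* 25(211):1–60.

Fan J, Lv J (2011) Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* 57(8):5467–5484.

Gao J, Peng L, Guo X, Lian H (2026) Renewable lasso without batch-number constraints: A gradient-enhanced approach. arXiv:2606.11738.

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Statistical research report, University of Oslo.

Ke ZT, Fan J, Wu Y (2015) Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110(509):175–194. Preprint arXiv:1303.7409.

Li J, Chen Y, Ma S, Fang K (2025) Federated online learning for heterogeneous multisource streaming data. arXiv:2508.06652.

Liu S, Ayoub A, Sentenac F, Tan X, Szepesvári C (2024) Almost free: Self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112.

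Luo L, Han R, Lin Y, Huang J (2023) Online inference in high-dimensional generalized linear models with streaming data. *Electron. J. Statist.* 17(2):3443–3471.

Luo L, Song PXK (2020) Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. Roy. Statist. Soc. Ser. B* 82(1):69–97.

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Amer. Statist. Assoc.* 112(517):410–423.

Ma X, Lin L, Gai Y (2021) A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.

Shin W, Park S (2026) Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Zhang CH (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38(2):894–942.
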